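# What the Cross-Validated Generalized Score Maximizes: A Kernel-Free Limit and a Trichotomy for Causal Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based causal discovery rests on the premise that the true graph scores best. The generalized score of Huang et al., a cross-validated Gaussian likelihood for regression in a reproducing kernel Hilbert space, carries the approach to nonparametric data. Whether the premise holds for it was left open. We show that, for rich kernels and suitably vanishing ridge parameters, the normalized score converges to a kernel-free sum of Fredholm log-determinants, provided these are finite. Among graphs that fit the distribution, this limit is a constant plus a reward for non-additive dependence.

For faithful distributions with finite limits and positive continuous densities on connected domains, we classify all DAGs by whether the true equivalence class attains the maximum always, sometimes, or never. It always does exactly for disjoint unions of cliques. It never does exactly when some node is the sole parent of another and also has a parent or a second such child. If every node has at most one parent, the true graph has the *lowest* limit among all graphs that fit. Finally, for independent random probability tables with weights bounded away from zero and infinity, the true DAG is asymptotically lowest in its own equivalence class as the alphabets grow.

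## 1 INTRODUCTION

A score for causal discovery ranks candidate directed acyclic graphs (DAGs), and a search procedure looks for the top of the ranking. With BIC in a correctly specified Gaussian or multinomial model, these tasks can be treated separately. Under faithfulness the true Markov equivalence class eventually ranks first, so one may use greedy equivalence search (GES) [5], permutation search [1], or exact optimization [17].

Huang, Zhang, Lin, Schölkopf, and Glymour [9] proposed scores that need no parametric model. They regress kernel features of each variable on its parents and evaluate a Gaussian likelihood of the residuals. They left two questions open. First, their argument concerns single-edge changes, and they point out that it gives no guarantee when whole DAGs are compared. Second, their scores differ between equivalent DAGs. The true DAG usually won in their simulations, and they had no theory for this.

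Later work has adapted the kernels [20], designed related scores [13], or run GES with pairwise comparisons in place of a global score [2, 16]. To our knowledge, it has not determined what the generalized score maximizes. Least squares is known to prefer a wrong DAG for some noise variances [11]. The failure found here is stronger: on many graphs it occurs for every faithful distribution in a nonparametric class, and no invertible transformation of the individual variables removes it.

We answer both questions for the cross-validated score, at the level of its large-sample limit. There are three contributions.

- We derive the limit under a finite-dependence condition and a condition on the ridge parameters (Theorem 1). This covers Gaussian kernels of fixed width on data with all moments finite, with the shared ridge parameter of [9] set to $n^{-a}$ for any $0<a<1$.
- For faithful distributions with finite dependence and positive continuous densities on connected domains, we determine for every DAG whether its class is always, sometimes, or never optimal (Theorem 2). For a single common cause with independently generated effects, every maximizer is a complete graph with all true edges reversed (Theorem 3).
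- We give an exact formula for the preference between equivalent DAGs. It favors the endpoint that receives a sufficiently strong additive signal from the common parents, whether that endpoint is the cause or the effect (Proposition 2). For bounded independent random mechanisms on large alphabets, it is the opposite of the preference reported in [9] (Theorem 4).

We do not analyze the marginal-likelihood score of [9], or the lower-order terms that break ties in the limit.

## 2 BACKGROUND AND MOTIVATION

Two examples show the issues. We quote the limit of the score per test point, measured from the empty graph. For jointly Gaussian data, a scalar node with squared multiple correlation $q$ on its parents has squared nonlinear canonical correlations $q,q^2,\dots$ [10]. By Theorem 1 it contributes $j(q)=-\frac12\sum_{k\ge1}\log(1-q^k)$.

In *Case* 1, let $X=Z+E_1$ and $Y=Z+E_2$, where $Z,E_1,E_2$ are independent standard normal variables.

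| Graph | Limit of the score |
|---|---|
| $X\leftarrow Z\to Y$ (true) | $2j(1/2)\approx1.242$ |
| $X\to Z\leftarrow Y$ | $j(2/3)\approx1.335$ |
| $X\to Z\leftarrow Y$ and $X\to Y$ | $j(2/3)+j(1/4)\approx1.521$ |

The collider asserts a false independence and still beats the truth. Both graphs have two edges, so a penalty on the number of edges cannot help.

In *Case* 2, let $X$ be uniform on $(-1,1)$ and $Y=X^2+E$, with independent Gaussian noise. Despite the nonlinearity, $X\to Y$ and $Y\to X$ have exactly the same limit. Any preference between them vanishes per test point.

## 3 CHARACTERIZATION OF DEPENDENCE BY DETERMINANTS

Let $P$ be the law of Euclidean random vectors $X_1,\dots,X_m$, which may be discrete or continuous. A DAG *fits* $P$ if $P$ is Markov to it. We call $P$ *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

For a block $Z$ of variables, let $L_Z\subset L^2(P)$ be the space of mean-zero functions of $Z$. Sums of subspaces are understood to be closed, and $\Pi_{\mathcal A}$ is the orthogonal projection onto $\mathcal A$. Define

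$$J(\mathcal A,\mathcal B)=-\tfrac12\log\det(I-\Pi_{\mathcal A}\Pi_{\mathcal B}\Pi_{\mathcal A})=-\tfrac12\sum_k\log(1-\rho_k^2),$$

where $\rho_k$ are the singular values of $\Pi_{\mathcal B}\Pi_{\mathcal A}$. We set $J=\infty$ unless this operator is Hilbert–Schmidt (HS) with norm below one. Write $J(X;Z)=J(L_X,L_Z)$. This quantity is symmetric, and it is unchanged by Borel injections applied to either argument.

The formula is the Gelfand–Yaglom information between Gaussian subspaces [8], applied to spaces of nonlinear functions. Bach and Jordan [3] used a regularized version, the kernel generalized variance, to score graphs. Their score omits interactions among parents.

**Definition 1.** $P$ is *regular* if $J(X_i;X_{-i})<\infty$ for all $i$. It is *continuous* if each variable ranges over a connected open set, and the joint law and all its marginals have positive continuous densities.

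Regularity holds if $P$ is equivalent to the product of its marginals and each $X_i$ has finite $\chi^2$-dependence on $X_{-i}$. Indeed, $\chi^2=\sum_k\rho_k^2$, and $\rho_1=1$ would make a nonconstant function of $X_i$ equal to a function of $X_{-i}$. Examples include nondegenerate Gaussians, positive probability tables, and densities on a cube bounded away from zero and infinity.

**Lemma 1.** *Suppose that the quantities below are finite.*

*(a) If $\mathcal B\subset\mathcal B'$, then*
$$J(\mathcal A,\mathcal B')-J(\mathcal A,\mathcal B)\ge\tfrac12\|(\Pi_{\mathcal B'}-\Pi_{\mathcal B})\Pi_{\mathcal A}\|_{\rm HS}^2,$$
*and the two sides vanish together. In particular, $J(X;Y,Z)=J(X;Z)$ if and only if $X\perp\!\!\!\perp Y\mid Z$.*

*(b) $J(\mathcal A,\mathcal C)+J(\mathcal B,\mathcal C+\mathcal A)=J(\mathcal B,\mathcal C)+J(\mathcal A,\mathcal C+\mathcal B)$.*

The proof is in Appendix A1. Part (b) resembles the chain rule behind the score equivalence of BIC. However, it involves $L_Y+L_Z$, whereas conditional independence involves the larger space $L_{(Y,Z)}$. Our results follow from this difference.

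## 4 THE GENERALIZED SCORE IN LARGE SAMPLES

### 4.1 Limit of the Cross-Validated Likelihood

Split an i.i.d. sample of size $n$ into $n_1$ training points and $n_0\le n_1$ test points. For a child $X$ with parents $Z$, let $\tilde K_X,\tilde K_Z$ be the centered training Gram matrices. Let $\tilde{\mathbf k}_x,\tilde{\mathbf k}_z$ be the corresponding centered empirical feature vectors. The fitted regression and residual covariance of [9] are

$$\hat F(z)=\tilde K_X(\tilde K_Z+n_1\lambda I)^{-1}\tilde{\mathbf k}_z,\qquad \hat\Sigma=n_1\lambda^2\tilde K_X(\tilde K_Z+n_1\lambda I)^{-2}\tilde K_X.$$

Without parents, $\hat F=0$ and $\hat\Sigma=\tilde K_X^2/n_1$.

Evaluate the log-density of $\mathcal N(0,\hat\Sigma+\gamma I)$ at the residuals $\tilde{\mathbf k}_x-\hat F(z)$. Let $\ell(X\mid Z)$ be its average over the test points and over a fixed number of splits chosen independently of the data. In [9, Appendix A2], the ridge $\gamma=\lambda$ appears in the inverse covariance. We also include it in the determinant, which would otherwise be zero because centered Gram matrices are singular.

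Up to a positive factor and a term that does not depend on the graph, the score is $\hat\Phi_n$ below. Its limit will be $\Phi$:

$$\hat\Phi_n(G)=\sum_i\big[\ell(X_i\mid PA_i^G)-\ell(X_i\mid\emptyset)\big],\qquad \Phi(G)=\sum_iJ(X_i;PA_i^G).$$

For each block $Z$, fix a continuous kernel bounded by one whose reproducing kernel Hilbert space is dense in $L^2(P_Z)$. Gaussian kernels always qualify [19, Theorem 4.63]. Let $C_Z$ be the covariance operator, and put

$$\eta=\sqrt{\gamma/n_1},\qquad\delta=\min(\lambda,\eta),\qquad d(\delta)=1+\max_Z\operatorname{tr}\big[C_Z(C_Z+\delta)^{-1}\big].$$

**Theorem 1.** *Let $P$ be regular. If $\lambda\to0$, $\eta\to0$, and $d(\delta)^2/(n_0\delta)\to0$, then $\hat\Phi_n(G)\to\Phi(G)$ in probability for every DAG $G$.*

*The conditions hold for cross-validation with a fixed number of equal folds, Gaussian kernels of fixed width, data with all moments finite, and $\gamma=\lambda=n^{-a}$ with $0<a<1$.*

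The proof is in Appendix A2. It builds on the convergence arguments for normalized cross-covariance operators in [6, 7]. An additional difficulty is that the held-out quadratic terms can diverge, so their difference must be shown to vanish.

If $\lambda\le1$ is held fixed, the same proof gives a limit that tends to $\Phi$ as $\lambda\downarrow0$. For a given $P$, the strict rankings below therefore persist for all sufficiently small fixed $\lambda$.

### 4.2 What the Limit Rewards

For an ordering $\pi$, let $\mathrm{pre}_i$ be the variables preceding $X_i$, and put $\Phi(\pi)=\sum_iJ(X_i;\mathrm{pre}_i)$. Define the *interaction gains*

$$\iota_i(\pi)=J(X_i;\mathrm{pre}_i)-J\Big(L_{X_i},\sum_{X_k\in\mathrm{pre}_i}L_{X_k}\Big),\qquad \iota(Y;S,Z)=J(Y;S,Z)-J(L_Y,L_S+L_Z).$$

By Lemma 1(a), both are nonnegative. They vanish exactly when all conditional expectations of functions of the child lie in the indicated additive space, up to constants.

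**Lemma 2.** *Let $P$ be regular.*

*(a) If $\pi$ is a topological order of $H$, then $\Phi(H)\le\Phi(\pi)$, with equality if and only if $H$ fits $P$. Hence every maximizing DAG fits $P$.*

*(b) There is a constant $M$ such that $\Phi(\pi)=M+\sum_i\iota_i(\pi)$ for all $\pi$.*

*(c) For distinct variables $Y,Z$ outside a block $S$,*
$$[J(Z;S)+J(Y;S,Z)]-[J(Y;S)+J(Z;S,Y)]=\iota(Y;S,Z)-\iota(Z;S,Y).\tag{1}$$

Among graphs that fit, the score thus prefers the factorization with the most interaction. The next lemma shows that applying Bayes' rule creates interaction.

**Lemma 3.** *Let $P$ be regular and continuous. Let $X,Y$ be disjoint blocks and $Z$ another variable. If $X\perp\!\!\!\perp Y\mid Z$ but $X$ and $Y$ are dependent, then $\iota(Z;X,Y)>0$.*

Both lemmas are proved in Appendix A3. Continuity cannot simply be dropped from Lemma 3. If $X,Y$ are symmetric noisy copies of a fair sign $Z$, then $E[Z\mid X,Y]$ is linear and the gain is zero.

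## 5 CAUSAL SEARCH BY MAXIMIZING THE SCORE

Call an equivalence class *optimal* for $P$ if at least one of its members maximizes $\Phi$ over all DAGs. If the true class is not optimal, then under Theorem 1 exact search returns it with probability tending to zero. This remains so after adding any penalty that vanishes per test point.

**Definition 2.** An edge $Z\to Y$ is *simple* if $Z$ is the only parent of $Y$. A node is a *relay* if it is the tail of a simple edge and either has a parent or is the tail of a second simple edge.

**Theorem 2.** *Let $G$ be a DAG, and let $\mathcal P(G)$ be the set of regular continuous distributions faithful to $G$. Exactly one of the following cases applies.*

1. *The skeleton of $G$ is a disjoint union of cliques. Then its class is optimal for every $P\in\mathcal P(G)$.*
2. *$G$ has a relay. Then its class is optimal for no $P\in\mathcal P(G)$.*
3. *Neither condition holds. Then its class fails to be optimal for some $P\in\mathcal P(G)$. For another $P\in\mathcal P(G)$, $G$ is a maximizer and every maximizer contains a DAG equivalent to $G$.*

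The proof is in Appendix A4. A single relay anywhere in the graph forces failure, whatever the mechanisms within this class. When all edges are simple, the truth is at the bottom of the ranking of fitting graphs.

**Theorem 3.** *Suppose that every node of $G$ has at most one parent, and that $G$ fits a regular $P$.*

*(a) Every DAG $H$ that fits $P$ satisfies $\Phi(H)\ge\Phi(G)$.*

*(b) If $P\in\mathcal P(G)$, the inequality is strict unless $H$ contains a DAG equivalent to $G$.*

*(c) If, in addition, $G$ consists of one root and its $m-1\ge2$ children, every maximizer is a complete DAG in which that root is the sink.*

These theorems do not contradict the use of local score changes in GES, since a single-edge change in $\Phi$ detects conditional dependence by Lemma 1(a). They show that the total score is unsuitable for comparing orderings. Subtracting the value of the ordering removes the problem.

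**Proposition 1.** *Assume the conditions of Theorem 1, and let $P$ be faithful to $G$. Over DAGs $H$ and their topological orders $\pi$, maximize*
$$\sum_i\big[\ell(X_i\mid PA_i^H)-\ell(X_i\mid\mathrm{pre}_i)-\tau|PA_i^H|\big].$$
*There is $\tau_0(P)>0$ such that, for each fixed $0<\tau<\tau_0(P)$, every maximizing $H$ is equivalent to $G$ with probability tending to one.*

This is a form of the sparsest-permutation principle [14]. As in [16], the admissible threshold depends on $P$. Theorem 3 and Proposition 1 are proved in Appendix A5.

## 6 ORIENTATION WITHIN AN EQUIVALENCE CLASS

An edge $Z\to Y$ is *covered* if the parents of $Y$ are exactly $Z$ and the parents $S$ of $Z$. Two DAGs are equivalent if and only if they are connected by reversals of covered edges [4]. Equation (1) gives the advantage of $Z\to Y$ over its reversal, so it determines all comparisons within a class.

If $S$ is empty, the two directions tie, as in Case 2. Otherwise, a strong signal from $S$ decides the comparison.

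**Proposition 2.** *Let $Y_0\in\mathbb R^r$ have a conditional density given $(S,Z)$ and be dependent on $Z$ given $S$. Suppose that $p(y_0\mid s)\le h(y_0)$ for an integrable $h$, and that $b(S)\in\mathbb R^r$ has a bounded density. For a Borel injection $g$, put*
$$Y=g\big(t\,b(S)+Y_0\big).$$
*If the law of $(S,Z,Y)$ is regular for every $t>0$, then (1) is at least $ct^r-C$, for constants $c>0$ and $C$ independent of $t$.*

This justifies the observation of [9] for post-nonlinear models in which the common parents drive the effect strongly enough.

The proposition applies equally to the cause. Take
$$Z=t\,b(S)+E_1,\qquad Y=f\big(Z-t\,b(S),S\big)+E_2,$$
with independent Gaussian noises, bounded $b$ as above, and bounded $f$ that makes $Y$ depend on $E_1$ given $S$. This is an additive-noise model with edge $Z\to Y$, but for large $t$ the score prefers $Y\to Z$. The behavior resembles the sorting of variables by predictability studied in [15].

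We next draw the mechanisms independently at random. Let each variable take $K$ values, and let $\mathrm{fa}(c)$ be the *family* consisting of node $c$ and its parents in $G$. Set
$$p(x_c\mid x_{\mathrm{pa}(c)})\propto w_c(x_{\mathrm{fa}(c)}).$$
All table entries are independent. Those of $w_c$ have a common law, not depending on $K$, with compact support in $(0,\infty)$, mean one, and variance $v_c>0$.

**Theorem 4.** *For every DAG $G$ and every ordering $\pi$, as $K\to\infty$,*
$$\Phi(\pi)\longrightarrow\frac12\sum_i\Big[\prod_{c\in C_i(\pi)}(1+v_c)-1\Big]\quad\text{in probability},$$
*where $C_i(\pi)$ is the set of non-root nodes whose family has $i$ as its last element.*

*The topological orders of $G$ minimize this limit. If $G'$ is equivalent to $G$ and has a different collection of non-root families, then $\Phi(G')>\Phi(G)$ with probability tending to one.*

In particular, reversing any covered edge with a common parent improves on the true DAG with probability tending to one. Here the sample size tends to infinity before $K$ does. The proofs for this section are in Appendix A6.

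## 7 CONCLUSION

Under the conditions of Theorem 1, the cross-validated generalized score has a kernel-free limit. Its single-edge changes characterize conditional independence, while its total rewards interaction. For regular continuous faithful distributions, this gives a complete graphical classification of when the true class can be optimal. It also shows that a higher limiting score within a class is not in general evidence of causal direction. The corresponding classification for the marginal-likelihood score, and the finite-sample resolution of ties, are not settled here.

## APPENDIX

We use two standard facts about the Fredholm determinant: it is multiplicative on trace-class perturbations of the identity, and it is continuous in trace norm [18, Chapter 3].

### A1: PROOF OF LEMMA 1

(a) Put $R=\Pi_{\mathcal A}\Pi_{\mathcal B}\Pi_{\mathcal A}$ and $\Delta=\Pi_{\mathcal A}(\Pi_{\mathcal B'}-\Pi_{\mathcal B})\Pi_{\mathcal A}\ge0$. The difference equals
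$$\tfrac12\int_0^1\operatorname{tr}\big[(I-R-t\Delta)^{-1}\Delta\big]\,dt\ge\tfrac12\operatorname{tr}\Delta .$$
The last trace is the stated squared norm, and both sides vanish exactly when $\Delta=0$. In the special case, this means $E[f(X)\mid Y,Z]=E[f(X)\mid Z]$ for all square-integrable $f$.

(b) Let $\mathcal A^\circ,\mathcal B^\circ$ be the closures of the images of $\mathcal A,\mathcal B$ under $I-\Pi_{\mathcal C}$. Then $\mathcal C+\mathcal A=\mathcal C\oplus\mathcal A^\circ$. Since $\|\Pi_{\mathcal C}\Pi_{\mathcal B}\|<1$, the map $V=(I-\Pi_{\mathcal C})|_{\mathcal B}$ is an isomorphism onto $\mathcal B^\circ$. On $\mathcal B$,
$$V^*V=I-\Pi_{\mathcal B}\Pi_{\mathcal C}\Pi_{\mathcal B},\qquad I-\Pi_{\mathcal B}\Pi_{\mathcal C+\mathcal A}\Pi_{\mathcal B}=V^*(I-\Pi_{\mathcal B^\circ}\Pi_{\mathcal A^\circ}\Pi_{\mathcal B^\circ})V.$$
Polar decomposition of $V$ and multiplicativity give
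$$J(\mathcal B,\mathcal C+\mathcal A)-J(\mathcal B,\mathcal C)=J(\mathcal B^\circ,\mathcal A^\circ).$$
The right side is symmetric in $\mathcal A$ and $\mathcal B$. □

### A2: PROOF OF THEOREM 1

It suffices to treat one split, one child $X$, and one nonempty parent block $Z$. Assume $\lambda,\eta\le1$. Write $\hat P_1,\hat P_0$ for training and test averages. Let $\phi(X),\psi(Z)$ be the feature maps centered at their population means, so their norms are at most two. Hats on covariance operators denote empirically centered training versions.

**Step 1: an exact expression.** Put
$$u_0=\phi-\hat P_1\phi,\qquad u=u_0-\hat C_{XZ}(\hat C_Z+\lambda)^{-1}(\psi-\hat P_1\psi).$$
Let $\Xi$ map a feature-space vector to its inner products with the $n_1$ training values of $u_0$. Then $\Xi^*\Xi=n_1\hat C_X$, the residual vector is $\Xi u$, and $\hat\Sigma=\Xi\hat V\Xi^*$ with $\hat V=\hat P_1(u\otimes u)$. Define
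$$\alpha(t)=\sqrt{\frac{t}{t^2+\eta^2}},\quad\beta(t)=\frac{\sqrt{t+2\lambda}}{t+\lambda},\quad A=\alpha(\hat C_X),\quad B=A\hat C_{XZ}\beta(\hat C_Z),\quad R=BB^*.$$
Expanding gives $\hat V=\hat C_X-\hat C_{XZ}\beta(\hat C_Z)^2\hat C_{ZX}$, and hence
$$\hat C_X^{1/2}\hat V\hat C_X^{1/2}+\eta^2=(\hat C_X^2+\eta^2)^{1/2}(I-R)(\hat C_X^2+\eta^2)^{1/2}.$$
Using the polar decomposition of $\Xi$ and $\gamma=n_1\eta^2$, we obtain
$$2[\ell(X\mid Z)-\ell(X\mid\emptyset)]=-\log\det(I-R)-\hat P_0\big[\|(I-R)^{-1/2}Au\|^2-\|Au_0\|^2\big].\tag{2}$$

**Step 2: concentration.** Let $\Omega_X=(C_X+\eta)^{-1/2}$, $\Omega_Z=(C_Z+\lambda)^{-1/2}$, and $w=(1,\Omega_X\phi,\Omega_Z\psi)$. With $d=d(\delta)$, we have $\|w\|^2\le9/\delta$ and $E\|w\|^2\le2d$. Therefore, for $k=0,1$,
$$E\|(\hat P_k-P)(w\otimes w)\|_{\rm HS}^2\le\frac{18d}{n_0\delta}.$$
Let $e$ be the sum of these two HS norms. Then $\sqrt d\,e\to0$ in probability, and we work on the event $e\le1/4$.

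Reading off blocks, the training means of $\Omega_X\phi$ and $\Omega_Z\psi$ have norm at most $e$. The errors in $\hat C_X,\hat C_Z,\hat C_{XZ}$, multiplied on each side by the corresponding $\Omega$, have HS norm at most $2e$. In particular $\hat C_X+\eta\ge\frac12(C_X+\eta)$, and likewise for $Z$ with $\lambda$.

Since $\alpha(t)^2\le2/(t+\eta)$ and $\beta(t)^2\le2/(t+\lambda)$,
$$\|A\Omega_X^{-1}\|\le2,\qquad\|\beta(\hat C_Z)\Omega_Z^{-1}\|\le2.\tag{3}$$
Since $\alpha(t)^2(t+\eta)\le2t/(t+\eta)$,
$$\|A\Omega_X^{-1}\|_{\rm HS}^2\le4\operatorname{tr}[\hat C_X(\hat C_X+\eta)^{-1}]\le8\hat P_1\|w\|^2=O_P(d).\tag{4}$$

**Step 3: the determinant.** The map $h\mapsto\langle h,\phi(X)\rangle\in L^2(P)$ has polar decomposition $U_XC_X^{1/2}$. By density, $U_X$ has range $L_X$. Define $U_Z$ in the same way and put $T=U_X^*U_Z$. Then $C_{XZ}=C_X^{1/2}TC_Z^{1/2}$, and $T$ has the singular values that define $J(X;Z)$. By regularity, $T$ is HS and $\|T\|<1$. By (3),
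$$\big\|B-(AC_X^{1/2})\,T\,(\beta(\hat C_Z)C_Z^{1/2})^*\big\|_{\rm HS}\le8e,$$
and the two factors surrounding $T$ have norm at most two.

Let $h$ be a unit eigenvector of $C_X$ with eigenvalue $\mu>0$. Uniformly in $t\in[0,1]$ and $\eta\le1$,
$$|\alpha(t)-\alpha(\mu)|\le c_\mu|t-\mu|(t+\eta)^{-1/2}.$$
For $t\le\mu/2$ this follows from the bound on $\alpha$. For $t\ge\mu/2$ it follows from a uniform bound on $\alpha'$. Thus
$$\|Ah-\alpha(\mu)h\|\le c_\mu\|(\hat C_X+\eta)^{-1/2}(\hat C_X-C_X)h\|=O(e).$$
As $\sqrt\mu\,\alpha(\mu)\to1$, we get $AC_X^{1/2}h\to h$. The same argument applies to $\beta$ and $Z$.

The operator $T$ is an HS limit of finite sums of tensor products of such eigenvectors. Hence $B\to T$ in HS norm, in probability, and $R\to TT^*$ in trace norm. It follows that $-\log\det(I-R)\to2J(X;Z)$ and $\|(I-R)^{-1}\|=O_P(1)$.

**Step 4: the quadratic terms.** Step 2 gives
$$\|\Omega_X\hat C_{XZ}(\hat C_Z+\lambda)^{-1}\Omega_Z^{-1}\|\le2(1+2e).$$
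So $\Omega_Xu$ and $\Omega_Xu_0$ are images of $w$ under operators of bounded norm. By (3) and (4), each squared norm in (2) has the form $\|\Gamma w\|^2$ with $\|\Gamma^*\Gamma\|_{\rm HS}=O_P(\sqrt d)$. Replacing $\hat P_0$ by $\hat P_1$ therefore costs $O_P(\sqrt d\,e)=o_P(1)$.

Put $N=I-A\hat C_XA=\eta^2(\hat C_X^2+\eta^2)^{-1}$. The training average of the bracket in (2) is
$$\operatorname{tr}[(I-R)^{-1}(A\hat C_XA-R)]-\operatorname{tr}[A\hat C_XA]=-\operatorname{tr}[(I-R)^{-1}RN].$$
Its absolute value is $O_P(1)\|NB\|_{\rm HS}$. We have $\|N\|\le1$, and each eigenvector above satisfies $\mu\|Nh\|\le\eta+\|(\hat C_X-C_X)h\|\to0$. Hence $\|NT\|_{\rm HS}\to0$ and $\|NB\|_{\rm HS}\to0$ in probability. This proves the convergence.

For fixed $\lambda$, the only change is that $B$ converges to $T\beta(C_Z)C_Z^{1/2}$. Since $t\beta(t)^2=1-\lambda^2/(t+\lambda)^2$, this operator has norm below one and tends to $T$ in HS norm as $\lambda\downarrow0$.

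**Step 5: Gaussian kernels.** Rescale the kernel on $\mathbb R^D$ to $e^{-|z-z'|^2/2}$. Let $\Pi$ project onto its Taylor features of degree at most $k$. Its rank is at most $(k+1)^D$. The squared norm of the omitted features at $z$ is $\Pr\{\mathrm{Poisson}(|z|^2)>k\}$, which is at most $2^{-k}$ when $|z|^2\le k/6$. Consequently,
$$\operatorname{tr}[C_Z(C_Z+\delta)^{-1}]\le(k+1)^D+\delta^{-1}\big(2^{-k}+P(|Z|^2>k/6)\big).$$
If all moments are finite, taking $k=\lceil\delta^{-\epsilon}\rceil$ for arbitrary $\epsilon>0$ gives $d(\delta)=\delta^{-o(1)}$. The stated tuning has $\delta\asymp n^{-(1+a)/2}$ and $n_0\delta\asymp n^{(1-a)/2}$, so the conditions hold. □

### A3: PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Part (a) follows from Lemma 1(a) and the ordered Markov property, since $\Phi(\pi)$ is the score of a complete DAG. By Lemma 1(b), the sum
$$M=\sum_iJ\Big(L_{X_i},\sum_{X_k\in\mathrm{pre}_i}L_{X_k}\Big)$$
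is unchanged by adjacent transpositions, which proves (b). Part (c) is Lemma 1(b) applied to $L_Z,L_Y,L_S$. □

*Proof of Lemma 3.* Suppose the gain is zero. For each bounded $f$, the function $E[f(Z)\mid x,y]$ is then an $L^2$ limit of functions additive in $x$ and $y$. A subsequence converges almost everywhere. Since the density is positive, the mixed difference of the limit vanishes for almost all $(x,x',y,y')$. Taking a countable determining family of functions $f$ and using continuity, we find that
$$D(z)=p(z\mid x,y)-p(z\mid x,y')$$
does not depend on $x$, for any fixed $y,y'$.

The function $D$ is continuous and has integral zero on a connected set. It therefore vanishes at some $z_0$. Conditional independence gives
$$p(z\mid x,y)=\frac{p(z\mid x)\,p(y\mid z)}{p(y\mid x)}.$$
Thus $D(z_0)=0$ implies
$$\frac{p(y\mid x)}{p(y'\mid x)}=\frac{p(y\mid z_0)}{p(y'\mid z_0)}\qquad\text{for all }x.$$
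The left side is therefore independent of $x$ for every $y,y'$. Normalizing shows that $p(y\mid x)$ is independent of $x$, a contradiction. □

### A4: PROOF OF THEOREM 2

A relay is the middle of an unshielded triple, so the three cases are exclusive. We use one fact repeatedly. If $P$ is faithful to $G'$ and $H$ fits $P$, then nodes adjacent in $G'$ are adjacent in $H$. If the two DAGs also share a topological order, then $H$ contains $G'$.

**Case 1.** Different cliques are independent. Orient each clique according to an ordering that maximizes $\Phi$. The resulting DAG is equivalent to $G$, and it attains the maximum by Lemma 2(a).

**Case 2.** We first show that having no relay is a property of the equivalence class. It means that the tails of the simple edges are distinct roots. Suppose this holds, and reverse a covered edge $a\to b$.

- If $a$ is a root, then $a\to b$ is simple, and neither endpoint is the tail of another simple edge. The reversal makes $b$ a root with the single simple edge $b\to a$.
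- If $a$ has exactly one parent $s$, the simple edge $s\to a$ is replaced by $s\to b$. The roots do not change.
- If $a$ has at least two parents, neither the simple edges nor the roots change.

By [4], if $G$ has a relay, so does every equivalent DAG $G'$. It remains to beat each such $G'$.

Let $Z$ be a relay of $G'$ with simple edge $Z\to Y$. If $Z$ is a root, reverse its second simple edge. This preserves the class and, by symmetry of $J$, the score. We may therefore assume that $Z$ has a parent.

Choose a topological order with $Y$ immediately after $Z$, and let $S$ be the predecessors of $Z$. Then $Y\perp\!\!\!\perp S\mid Z$, so $\iota(Y;S,Z)=0$. By faithfulness, $Y$ and $S$ are dependent. Lemma 3 gives $\iota(Z;S,Y)>0$. By (1), exchanging $Z$ and $Y$ gives an ordering with score strictly above $\Phi(G')$.

**Case 3: reduction to finite alphabets.** Let $P_0$ be a positive table fitted by $G$, with at least two values per variable. We claim that some $P\in\mathcal P(G)$ has all values $J(X_i;X_S)$ arbitrarily close to those of $P_0$.

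Faithful parameters have full Lebesgue measure among the tables of $G$ [12], so first perturb $P_0$ to a positive faithful table. Replace each value by a uniform point in its own cell of a partition of $(0,1)$ into intervals. This preserves $J$ and all conditional dependences. Next, approximate the conditional densities almost everywhere by continuous functions on the closed cube, within fixed positive bounds, and normalize them.

All marginal densities converge boundedly almost everywhere, so conditional dependences persist. Moreover, the kernels
$$\frac{p(x,z)}{\sqrt{p(x)p(z)}}-\sqrt{p(x)p(z)}$$
converge in $L^2$. Their singular values are the $\rho_k$, so $J$ converges. The same continuity applies to the initial perturbation. This proves the claim, and strict score inequalities transfer from $P_0$ to $P$.

**A family of tables.** Give each edge a nonnegative integer weight. For each unit of weight, draw an independent pair of fair signs with correlation $1/2$, and store one sign at each endpoint. Give each node one further independent sign. The resulting table is positive and is fitted by $G$.

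Suppose that the edges joining $X_i$ to its predecessors have total weight $W$. Conditional expectation maps a product of $k$ of these $W$ signs to $2^{-k}$ times the product of their partners. It annihilates products containing any other sign of $X_i$. Hence
$$J(X_i;\mathrm{pre}_i)=\kappa(W):=-\tfrac12\sum_{k=1}^W\binom Wk\log(1-4^{-k}).$$
The function $\kappa$ is increasing. It lies between $\frac12$ and $\frac23$ times $(5/4)^W-1$.

**A distribution for which the class loses.** The graph has an unshielded triple $X-Z-Y$, and its collider status is the same throughout the class. Make all other variables independent. The score of each member then depends only on how it orders this triple.

If the triple is a non-collider, give its two edges weight one. Every member scores $2\kappa(1)$, while an ordering with $Z$ last scores $\kappa(2)>2\kappa(1)$.

If it is a collider, take independent uniform $X\in\{-1,0,1\}$ and $Y\in\{-1,1\}$, and set
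$$p(z\mid x,y)=\tfrac12\big(1+z(x+y)/4\big),\qquad z=\pm1.$$
Then $\iota(Z;X,Y)=0$. However, $E[Y\mid x,z]=z/(4+zx)$ is not additive, since its difference between $z=1$ and $z=-1$ is $8/(16-x^2)$. By (1), the ordering $(X,Z,Y)$ beats every member of the class.

**A distribution for which $G$ wins.** Since there is no relay, the simple edges form a matching and their tails are roots. Give them weight one.

List the nodes with at least two parents in topological order as $c_1,\dots,c_s$. Give each of the $d_k\ge2$ edges into $c_k$ weight $w_k$. If $W_k$ is the total weight assigned earlier, choose $w_k$ so large that
$$\kappa(d_kw_k)>m\,\kappa\big((d_k-1)w_k+W_k\big).\tag{5}$$

Score an orientation by summing $\kappa$ over the incoming weights of the nodes. We claim that the best orientations are exactly those that agree with $G$ on all non-simple edges. On the matching alone, all orientations tie. Now add the edges into $c_1,c_2,\dots$ in turn.

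Before step $k$, the node $c_k$ is isolated. Directing all new edges into it therefore adds exactly $\kappa(d_kw_k)$ to the previous score. Under any other choice, every node has incoming weight at most $(d_k-1)w_k+W_k$, and by (5) the entire score is less than $\kappa(d_kw_k)$. The claim follows by induction.

Thus every maximizing ordering is topological for a DAG $G'$ obtained from $G$ by reversing some simple edges. This remains true for a sufficiently close $P\in\mathcal P(G)$. The reversed edges are disjoint and start at roots, so $G'$ is equivalent to $G$ and $\Phi(G')=\Phi(G)$. Hence $G$ is a maximizer, and every maximizer contains such a $G'$. □

### A5: PROOFS OF THEOREM 3 AND PROPOSITION 1

*Proof of Theorem 3.* (a) In a topological order of $G$, each conditional expectation given the predecessors depends on at most one variable. All interaction gains vanish, so $\Phi(G)=M$. Apply Lemma 2.

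(b) Suppose that $H$ fits $P$, has topological order $\pi$, and has score $M$. Suppose some node $Z$ has predecessors in two different branches at $Z$ of its tree. Let $X$ be the predecessors in one such branch, and let $Y$ be all the other predecessors. These blocks are dependent, and they are independent given $Z$. Lemmas 1(a) and 3 give $\iota_Z(\pi)\ge\iota(Z;X,Y)>0$, a contradiction.

Let $s$ be the first node of a tree in $\pi$. It follows that every interior node on the path from $s$ to any node $v$ precedes $v$. So $\pi$ is topological for the forest directed away from these first nodes. That forest is equivalent to $G$, and by faithfulness $H$ contains it.

(c) Suppose that the root is neither first nor last in an ordering. By Lemma 3 and (1), exchanging it with the next node strictly increases the score. If the root is first, one exchange preserves the score and a second increases it. The root is therefore last in every maximizing ordering.

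In such an ordering, any two children are dependent given any set of other children, and the root is dependent on each child given the rest. A fitting DAG with this order must be complete. □

*Proof of Proposition 1.* The objective converges to $\Phi(H)-\Phi(\pi)-\tau|H|$, where $|H|$ counts edges. By Lemma 2(a), $\Phi(H)-\Phi(\pi)$ is zero if $H$ fits $P$. Otherwise it is at most $-\epsilon$, for some $\epsilon(P)>0$. For $\tau<\epsilon/m^2$, the maximizers of the limit are thus the fitting DAGs with the fewest edges. Under faithfulness, these are exactly the DAGs equivalent to $G$ [14]. There are finitely many candidates, so Theorem 1 completes the proof. □

### A6: PROOFS OF PROPOSITION 2 AND THEOREM 4

*Proof of Proposition 2.* By invariance, take $g$ to be the identity. Expression (1) equals
$$[J(Y;S,Z)-J(Y;S)]-[J(Z;S,Y)-J(Z;S)].$$
The second bracket does not depend on $t$, because $(S,Y)$ and $(S,Y_0)$ determine each other. By Lemma 1(a), the first is at least
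$$\frac12E\int\frac{\big(p(y\mid S,Z)-p(y\mid S)\big)^2}{p(y)}\,dy.$$
Without the denominator, the expected integral is positive and, by translation, independent of $t$. Finally,
$$p(y)\le E\,h\big(y-t\,b(S)\big)\le t^{-r}\|h\|_1\|p_{b(S)}\|_\infty.\qquad\square$$

*Proof of Theorem 4.* We use the following averaging fact. Consider a product of a fixed number of table entries, each of which depends on at least one coordinate being averaged. Identify the alphabet with $\mathbb Z_K$, and partition the averaged coordinates into diagonals $\{x+t\mathbf 1:t\in\mathbb Z_K\}$. In the products used below, the $K$ terms along a diagonal use disjoint table cells, so they are independent and bounded. Hoeffding's inequality and a union bound over polynomially many diagonals show that the average is its expectation plus $o_P(1)$, uniformly in the remaining coordinates.

Apply this first to the normalizing constants, and then to the variables outside a set $S$. Uniformly in $x_S$,
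$$K^{|S|}p(x_S)=(1+o_P(1))\prod_{\mathrm{fa}(c)\subset S}w_c.$$
For $i\notin S$, let $C(i,S)$ be the set of non-roots $c$ with $i\in\mathrm{fa}(c)\subset S\cup\{i\}$. It follows that
$$q(x_i,x_S):=\frac{p(x_i,x_S)}{p(x_i)p(x_S)}=(1+o_P(1))\prod_{c\in C(i,S)}w_c.$$

The operator $\Pi_{L_{X_i}}\Pi_{L_{X_S}}\Pi_{L_{X_i}}$ has kernel $E[q(x,X_S)q(x',X_S)]-1$ with respect to the law of $X_i$. By the averaging fact, this kernel is uniformly $o_P(1)$ for $x\ne x'$. On the diagonal it converges uniformly to $\prod_{c\in C(i,S)}(1+v_c)-1$.

Each atom of $X_i$ has mass $O(1/K)$. So the HS norm of the operator tends to zero, while its trace tends to the diagonal value. Therefore
$$J(X_i;X_S)\longrightarrow\frac12\Big[\prod_{c\in C(i,S)}(1+v_c)-1\Big].\tag{6}$$
Summing gives the stated limit.

The sets $C_i(\pi)$ partition the non-roots. The limit is thus at least half the sum of $v_c$ over the non-roots, with equality exactly when each $C_i(\pi)$ has at most one element. This holds for the topological orders of $G$.

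Finally, let $G'$ be equivalent to $G$, with topological order $\pi$. Then $J(X_i;\mathrm{pre}_i)=J(X_i;PA_i^{G'})$. By (6), for each $c\in C_i(\pi)$, the family $\mathrm{fa}(c)$ is contained in the family of $i$ in $G'$. If the limit for $\pi$ is minimal, distinct non-roots $c$ correspond to distinct nodes $i$. The two DAGs have equally many edges, so all these inclusions are equalities and $G'$ has no further non-root family. Hence different collections of non-root families force a strictly larger limit. □

## REFERENCES

[1] B. Andrews, J. Ramsey, R. Sanchez-Romero, J. Camchong, and E. Kummerfeld. 2023. Fast scalable and accurate discovery of DAGs using the best order score search and grow-shrink trees. *NeurIPS*.

[2] B. Aragam. 2024. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228.

[3] F. R. Bach and M. I. Jordan. 2002. Learning graphical models with Mercer kernels. *NIPS*.

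[4] D. M. Chickering. 1995. A transformational characterization of equivalent Bayesian network structures. *UAI*.

[5] D. M. Chickering. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3.

[6] K. Fukumizu, F. R. Bach, and A. Gretton. 2007. Statistical consistency of kernel canonical correlation analysis. *Journal of Machine Learning Research* 8.

[7] K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. 2007. Kernel measures of conditional dependence. *NIPS*.

[8] I. M. Gelfand and A. M. Yaglom. 1959. Calculation of the amount of information about a random function contained in another such function. *AMS Translations, Series 2*, 12.

[9] B. Huang, K. Zhang, Y. Lin, B. Schölkopf, and C. Glymour. 2018. Generalized score functions for causal discovery. *KDD*.

[10] H. O. Lancaster. 1958. The structure of bivariate distributions. *Annals of Mathematical Statistics* 29.

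[11] P.-L. Loh and P. Bühlmann. 2014. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research* 15.

[12] C. Meek. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.

[13] J. D. Ramsey. 2026. Fourier feature methods for nonlinear causal discovery: FFML scoring, TRFF scoring, and FFCI testing in mixed data. arXiv:2605.05743.

[14] G. Raskutti and C. Uhler. 2018. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

[15] A. G. Reisach, M. Tami, C. Seiler, A. Chambaz, and S. Weichwald. 2023. A scale-invariant sorting criterion to find a causal order in additive noise models. *NeurIPS*.

[16] X. Shen, S. Zhu, J. Zhang, S. Hu, and Z. Chen. 2022. Reframed GES with a neural conditional dependence measure. *UAI*.

[17] T. Silander and P. Myllymäki. 2006. A simple approach for finding the globally optimal Bayesian network structure. *UAI*.

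[18] B. Simon. 2005. *Trace Ideals and Their Applications*, 2nd edition. American Mathematical Society.

[19] I. Steinwart and A. Christmann. 2008. *Support Vector Machines*. Springer.

[20] W. Wang, B. Huang, F. Liu, X. You, T. Liu, K. Zhang, and M. Gong. 2024. Optimal kernel choice for score function-based causal discovery. *ICML*.
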